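# Anchored points and the attainment sets of the Klee envelope

Claude

*Autonomous unpublished manuscript*

**Abstract** Jourani, Thibault and Zagrodny showed that, for a lower semicontinuous function $f$ with bounded domain, their NSLUC property forces the Klee attainment set of $\overline{\mathrm{co}}\,f$ to lie in the convex hull of that of $f$. We obtain necessary and sufficient conditions in real Banach spaces. Attainment passes from $\overline{\mathrm{co}}\,f$ to $f$, for all lower semicontinuous $f$, if and only if every unit vector is a quasi-denting point of the ball. The attainment set of $\overline{\mathrm{co}}\,f$ is then given by an exact formula, with no boundedness assumption. The original inclusion holds if and only if, in addition, the sphere contains no infinite-dimensional convex set. For weakly lower semicontinuous functions, two conditions replace quasi-dentability: the sphere is an extremal subset of the bidual ball, and its nonempty closed convex subsets have extreme points. These results come from a pointwise criterion for an arbitrary lower semicontinuous convex kernel, assumed coercive in the weak case.

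**Mathematics Subject Classification** Primary 49J52 · 46B20; Secondary 52A41 · 46B22

## 1 Introduction

Consider a nonzero real Banach space $(X,\|\cdot\|)$ and a nonempty bounded set $S\subset X$. The sets $S$ and $\overline{\mathrm{co}}\,S$ lie in the same closed balls, so they have the same farthest distance function $\Delta_S(x):=\sup_{y\in S}\|x-y\|$. Their sets of farthest points

$$Q_S(x):=\{y\in S:\|x-y\|=\Delta_S(x)\}$$

can nevertheless be very different. In $\mathbb R\oplus_\infty\ell^2$, the closed set $\{\frac n{n+1}(1,e_n):n\ge1\}$ has no farthest point from the origin, while its closed convex hull has the farthest point $(1,0)$. This example is due to Martín and Rao [14], who asked whether a weakly closed set can behave in this way. Kraus [12] found such a set in $c_0$.

The same problem arises for functions. Given $\lambda>0$, $p\ge1$ and $f:X\to\mathbb R\cup\{+\infty\}$, the *Klee envelope* and its *attainment set* are

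$$\kappa_{\lambda,p}f(x):=\sup_{y\in X}\Big(\frac1{p\lambda}\|x-y\|^p-f(y)\Big),$$

$$Q_{\lambda,p}f(x):=\Big\{y\in X:\frac1{p\lambda}\|x-y\|^p-f(y)=\kappa_{\lambda,p}f(x)\Big\}.$$

We consider only points $x$ where the envelope is finite. The indicator function of $S$ has attainment set $Q_S(x)$.

Jourani, Thibault and Zagrodny [11, Theorem 2] proved that

$$Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)\subset\mathrm{co}\,Q_{\lambda,p}f(x)\tag{1}$$

when $f$ is lower semicontinuous (lsc), $\operatorname{dom}f$ is bounded, and $\operatorname{dom}f-x$ has the NSLUC property. Together with Cabot, they later gave sufficient conditions for inclusions of this kind for more general kernels [5]. A space with the NSLUC property is strictly convex [11, Proposition 9], whereas (1) holds for every finite-dimensional norm. This leads to the following question.

*For which norms can the attainment set of $\overline{\mathrm{co}}\,f$ be recovered from that of $f$?*

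We answer it for lsc functions and for weakly lsc functions. Both answers use the notion of an *anchored point* (Definition 1). By Propositions 1 and 3:

1. All unit vectors are norm anchored if and only if they are all quasi-denting points of the ball.
2. All unit vectors are weakly anchored if and only if the sphere is an extremal subset of the bidual ball and each nonempty closed convex subset of the sphere has an extreme point.

Theorem 2 shows that these conditions are necessary and sufficient for the implication

$$Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)\ne\emptyset\ \Longrightarrow\ Q_{\lambda,p}f(x)\neq\emptyset$$

to hold for all lsc, respectively all weakly lsc, functions. Under them it gives an exact formula for $Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)$, with no restriction on $\operatorname{dom}f$. In particular, it identifies the spaces in which the question of Martín and Rao has a positive answer, in the sense that no such weakly closed set exists.

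Theorem 3 characterizes the spaces in which (1) itself holds, and those in which $Q_S=Q_{\overline{\mathrm{co}}S}$. Both classes contain spaces without the NSLUC property (Example 1). The underlying result, Theorem 1, is a necessary and sufficient condition at a single point for a general convex kernel, assumed coercive in the weak case. Our characterizations concern Banach spaces. Remark 2 recovers (1) in the local and possibly incomplete setting of [11].

Several ideas used below have earlier sources. Quasi-denting points were introduced by Giles and Moors [9] and studied in renorming theory in [8,17]. Kadec norms were combined with the existence of extreme points in [13,15]. Approximation by convex hulls of discrete families of finite sets comes from work of Huff and Morris [10] and Bourgain [3] on the Radon–Nikodým property. Proposition 1 is a compactness counterpart of the convergence theorems of Visintin [18] and Rzeżuchowski [16] at extreme and denting points. Representing measures were applied to farthest points in [14]. The recession term in Theorem 1 is modelled on the finite-dimensional formula of Benoist and Hiriart-Urruty [1].

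## 2 Background

Let $Y$ be a real Banach space, with closed unit ball $\mathbb B_Y$ and unit sphere $\mathbb S_Y$. In the applications, $Y$ is $X$ or $X\times\mathbb R$. *The letter $\theta$ always denotes either the norm topology or the weak topology.*

Let $C\subset Y$ be closed and convex, possibly unbounded, and let $z\in C$. A *slice of $C$ through $z$* is a set $\{y\in C:\langle\ell,y-z\rangle<1\}$ with $\ell\in Y^*$. The point $z$ is *quasi-denting* if, for each $\varepsilon>0$, some slice through $z$ is covered by finitely many closed balls of radius $\varepsilon$. The norm of $X$ is *Kadec* if every net in $\mathbb B_X$ that converges weakly to a unit vector converges in norm.

Following [11], a set $D\subset X$ has the *NSLUC property* if the following holds. Whenever $u\in\mathbb S_X$, $u^*\in\partial\|\cdot\|(u)$, and $\|y-\langle u^*,y\rangle u\|$ is bounded away from zero on a bounded set $D'\subset D$, there is $\beta>0$ such that

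$$\|y\|\ge|\langle u^*,y\rangle|+\beta\|y-\langle u^*,y\rangle u\|\quad\text{for all }y\in D'.$$

The *recession cone* of $C$ is $\{r:C+r\subset C\}$. By separation, $r$ belongs to it exactly when $\langle\ell,r\rangle\ge0$ for every $\ell\in Y^*$ that is bounded below on $C$. For a proper lsc convex function $g$, the *recession function* $g^\infty$ has as its epigraph the recession cone of $\operatorname{epi}g$. Thus $g(y+r)\le g(y)+g^\infty(r)$, and $g_1\le g_2$ implies $g_1^\infty\le g_2^\infty$. The epigraph of $\overline{\mathrm{co}}\,f$ is $\overline{\mathrm{co}}\operatorname{epi}f$.

We write $\mathcal P_0(E)$ for the finitely supported probability measures on $E$. If a Radon probability $\mu$ on $Y$ has finite first moment $\int\|y\|\,d\mu$, its barycenter is denoted by $b(\mu)$. It lies in the closed convex hull of every Borel set carrying $\mu$, and in the convex hull if that set is finite-dimensional. Barycenters of weak\* Radon probabilities on $Y^{**}$ are understood as weak\* integrals.

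A sequence $(\mu_n)$ of probabilities is *tight* if, for each $\varepsilon>0$, one compact set has $\mu_n$-measure at least $1-\varepsilon$ for all $n$. We use three known facts.

**(M1)** On a completely regular space, a tight sequence $(\mu_n)$ of Radon probabilities has a subnet converging narrowly to a Radon probability $\mu$, and

$$\int h\,d\mu\le\limsup_{n}\int h\,d\mu_n\tag{2}$$

for every lsc function $h$ that is bounded below. These are the Prokhorov and portmanteau theorems [2, Sects. 8.2 and 8.6].

**(M2)** A sequence in $\mathcal P_0(Y)$ is tight for the norm topology if, for each $\varepsilon>0$, some finite set $F$ satisfies $\mu_n(Y\setminus(F+\varepsilon\mathbb B_Y))\le\varepsilon$ for all $n$. Indeed, the intersection of the sets obtained for $2^{-k}\varepsilon$, $k\geq1$, is closed and totally bounded.

**(M3)** A weak\* Radon probability on $Y^{**}$ that vanishes on all weak\* compact subsets of $Y^{**}\setminus Y$ is carried by a norm $\sigma$-compact subset of $Y$. Indeed, $Y$ has full outer measure, and the trace on $Y$ is a $\tau$-additive Borel probability for the weak topology. By Tortrat's theorem, such a measure is carried by a norm $\sigma$-compact set; see [7, 466A].

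## 3 The anchoring property

A sequence $(A_n)$ of finite subsets of $Y$ is *$\theta$-locally finite* if every point has a $\theta$-neighborhood meeting $A_n$ for only finitely many $n$. Equivalently, no net $y_i\in A_{n_i}$ with $n_i\to\infty$ is $\theta$-convergent. In that case the *tails* $\bigcup_{n\ge m}A_n$ are $\theta$-closed and have empty intersection.

**Definition 1** A point $z$ of a closed convex set $C\subset Y$ is *$\theta$-anchored in $C$* if there is no $\theta$-locally finite sequence of nonempty finite sets $A_n\subset C$ with $d(z,\mathrm{co}\,A_n)\to0$. The space $X$ is *$\theta$-anchored* if every unit vector is $\theta$-anchored in $\mathbb B_X$.

Norm anchored points are clearly weakly anchored. We call a norm Radon probability $\mu$ on $Y$ a *$\theta$-cluster measure* of $(\mu_n)\subset\mathcal P_0(Y)$ if (2) holds for all $\theta$-lsc functions $h$ that are bounded below.

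**Lemma 1** *Let $\mu$ be a $\theta$-cluster measure of $(\mu_n)$.*

(a) *One has $\mu(F)\ge\liminf_n\mu_n(F)$ for every $\theta$-closed set $F$. Consequently, $\liminf_n\mu_n(A_n)=0$ for every $\theta$-locally finite sequence $(A_n)$ of finite sets.*

(b) *Suppose that the $\mu_n$ are carried by a $\theta$-closed set $E$, have bounded first moments, and satisfy $b(\mu_n)\to z$. Then $\mu$ is carried by $E$ and has finite first moment, and $z-b(\mu)$ belongs to the recession cone of $\overline{\mathrm{co}}\,E$.*

*Proof* (a) Apply (2) to $h=-\mathbf 1_F$. It follows that each tail of $(A_n)$ has $\mu$-measure at least $\liminf_n\mu_n(A_n)$, and the tails decrease to the empty set.

(b) The first two claims follow from (a) and from (2) with $h=\|\cdot\|$. If $\ell\in Y^*$ is bounded below on $E$, then (2) with $h=\max(\ell,\inf_E\ell)$ gives $\langle\ell,b(\mu)\rangle\le\langle\ell,z\rangle$. This proves the last claim. □

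We shall need the following condition on $C$:

$$\text{the norm is majorized on }C\text{ by a continuous affine function.}\tag{3}$$

Under (3), a sequence in $\mathcal P_0(C)$ with convergent barycenters has bounded first moments. Bounded sets satisfy (3). So does the epigraph of any *coercive* function, meaning one that majorizes $\alpha\|\cdot\|-\beta$ for some $\alpha>0$ and $\beta\in\mathbb R$.

**Proposition 1** *For a point $z$ of a closed convex set $C\subset Y$, the following are equivalent:*

(a) *$z$ is norm anchored in $C$;*

(b) *$z$ is a quasi-denting point of $C$;*

(c) *every sequence $(\mu_n)\subset\mathcal P_0(C)$ with $b(\mu_n)\to z$ has bounded first moments and is tight for the norm topology.*

*Proof* (a)⇒(b). If (b) fails, there is $\varepsilon>0$ such that no slice through $z$ is covered by finitely many balls of radius $\varepsilon$. By separation, $z\in\overline{\mathrm{co}}\,(C\setminus(F+\varepsilon\mathbb B_Y))$ for every finite set $F$. Choose inductively finite sets

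$$A_n\subset C\setminus\Big(\bigcup_{k<n}A_k+\varepsilon\mathbb B_Y\Big)\quad\text{with}\quad d(z,\mathrm{co}\,A_n)<1/n.$$

A ball of radius $\varepsilon/2$ meets at most one of them, so (a) fails.

(b)⇒(c). Some slice $\{y\in C:\langle\ell,y-z\rangle<1\}$ lies in a ball $z+M\mathbb B_Y$. If $y\in C$ is outside this slice, then $z+(y-z)/(2\langle\ell,y-z\rangle)$ is inside it, and so $\|y-z\|\le2M\langle\ell,y-z\rangle$. Hence

$$\|y-z\|\le M+2M^2\|\ell\|+2M\langle\ell,y-z\rangle\quad\text{for all }y\in C.$$

Thus (3) holds and the first moments are bounded.

Suppose that $(\mu_n)$ is not tight. By (M2), there is $\varepsilon\in(0,1)$ such that, for each finite set $F$, some $n$ satisfies $\mu_n(Y\setminus(F+\varepsilon\mathbb B_Y))>\varepsilon$. Apply this repeatedly, taking for $F$ the union of the supports of an initial segment of the sequence. After passing to a subsequence, we obtain sets $A_n\subset\operatorname{supp}\mu_n$ with $\mu_n(A_n)>\varepsilon$ and with mutual distances greater than $\varepsilon$.

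Let $a_n\in\mathrm{co}\,A_n$ be the barycenter of the normalized restriction of $\mu_n$ to $A_n$. The sequence $(a_n)$ is bounded, and

$$b(\mu_n)=\varepsilon a_n+(1-\varepsilon)c_n\quad\text{for some }c_n\in C.$$

Choose a slice $W=\{y\in C:\langle\ell',y-z\rangle<1\}$ covered by finitely many balls of radius $\varepsilon^2/3$. Passing to a further subsequence, assume that $\langle\ell',a_n\rangle$ converges. For a fixed large $m$ and all $n\ge m$,

$$\varepsilon a_n+(1-\varepsilon)c_m=b(\mu_m)+\varepsilon(a_n-a_m)\in W.$$

Pick $y_n\in A_n$ with $\langle\ell',y_n\rangle\le\langle\ell',a_n\rangle$. The points $\varepsilon y_n+(1-\varepsilon)c_m$, $n\ge m$, belong to $W$ and have mutual distances greater than $\varepsilon^2$. This contradicts the choice of $W$.

(c)⇒(a). If $A_n\subset C$ are finite and $d(z,\mathrm{co}\,A_n)\to0$, choose $\mu_n\in\mathcal P_0(A_n)$ with $b(\mu_n)\to z$. By (M1) this sequence has a norm cluster measure. By Lemma 1(a), $(A_n)$ is not locally finite. □

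The weak analogue involves the weak\* closure $\widetilde C$ of $C$ in $Y^{**}$.

**Proposition 2** *Let $C\subset Y$ be a closed convex set satisfying (3), and let $z\in C$. The following are equivalent:*

(a) *$z$ is weakly anchored in $C$;*

(b) *$z\notin\overline{\mathrm{co}}^{\,w^*}L$ for every weak\* compact set $L\subset\widetilde C\setminus Y$;*

(c) *every weak\* Radon probability on $\widetilde C$ with finite first moment and barycenter $z$ is carried by a norm $\sigma$-compact subset of $Y$;*

(d) *every sequence $(\mu_n)\subset\mathcal P_0(C)$ with $b(\mu_n)\to z$ has a weak cluster measure.*

*Proof* (a)⇒(b). We adapt the induction in Whitley's proof of the Eberlein–Šmulian theorem [19]. Suppose that $L$ violates (b). For a nonempty finite set $\Phi\subset\mathbb B_{Y^*}$, put

$$q_\Phi(y):=\min_{a\in L}\max_{\ell\in\Phi}|\langle\ell,y-a\rangle|,\qquad y\in Y^{**}.$$

This function is weak\* continuous and $1$-Lipschitz, and it vanishes on $L$. As $\Phi$ grows, $q_\Phi(y)$ increases to $d(y,L)$. Indeed, for $\gamma<d(y,L)$, the weak\* open sets $\{a:|\langle\ell,y-a\rangle|>\gamma\}$, $\ell\in\mathbb B_{Y^*}$, cover the compact set $L$. By Dini's theorem, the convergence is uniform on norm compact sets.

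We construct finite sets $\Phi_n$ and $A_n$ inductively. Let $K_n:=\mathrm{co}\bigcup_{k<n}A_k$, and choose $\Phi_n\supset\Phi_{n-1}$ so that $q_n:=q_{\Phi_n}$ satisfies

$$q_n\ge d(\cdot,L)-1/n\quad\text{on }K_n.$$

The weak\* closure of $U_n:=\{y\in C:q_n(y)<1/n\}$ contains $L$. Hence $z\in\overline{\mathrm{co}}\,U_n$ by Mazur's theorem. Choose a finite set $A_n\subset U_n$ with $d(z,\mathrm{co}\,A_n)<1/n$.

By (a), some $y\in Y$ lies in the weak closure of every tail of $(A_n)$. Since $q_m<1/n$ on $A_n$ for $n\ge m$, we have $q_m(y)=0$ for all $m$. If $y'\in K_n$ and $m\ge n$, then

$$d(y',L)\le q_m(y')+1/m\le\|y-y'\|+1/m.$$

Thus $d(y,L)\le2\|y-y'\|$. By Mazur's theorem, $y$ lies in the norm closure of $\bigcup_nK_n$. Therefore $y\in L$, which contradicts $L\cap Y=\emptyset$.

(b)⇒(c). Let $\sigma$ be a measure as in (c). By (M3), it suffices to rule out a weak\* compact set $L\subset\widetilde C\setminus Y$ with $\sigma(L)>0$. Given such a set, take $0<t<\sigma(L)$. Let $a\in\overline{\mathrm{co}}^{\,w^*}L$ be the barycenter of the normalized restriction of $\sigma$ to $L$. Then $z=ta+(1-t)e$ for some $e\in\widetilde C$.

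If $e\in Y$, the compact set $tL+(1-t)e$ violates (b). If $e\notin Y$, then $a\notin Y$, and $\{a,e\}$ violates (b).

(c)⇒(d). The first moments are bounded by (3). By Markov's inequality and Alaoglu's theorem, $(\mu_n)$ is tight in $(Y^{**},w^*)$. Let $\nu$ be a limit given by (M1). As in Lemma 1(b), $\nu$ is carried by $\widetilde C$ and has finite first moment, and $r:=z-b(\nu)$ satisfies $\langle\ell,r\rangle\ge0$ whenever $\ell\in Y^*$ is bounded below on $C$.

By weak\* separation, $\widetilde C+2r\subset\widetilde C$. The average of $\nu$ and its translate by $2r$ is therefore carried by $\widetilde C$ and has barycenter $z$. By (c), this average, and hence $\nu$, is carried by a norm $\sigma$-compact subset of $Y$. The weak and norm Borel structures agree on such a set, so $\nu$ defines a norm Radon probability on $Y$.

Finally, a weakly lsc function $h$ on $Y$ that is bounded below has the weak\* lsc extension $a\mapsto\liminf_{Y\ni y\to a}h(y)$, where $y\to a$ in the weak\* topology. Applying (M1) to this extension gives (2).

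(d)⇒(a) follows from Lemma 1(a), as in Proposition 1. □

When all unit vectors are considered together, these conditions take a simpler form.

**Proposition 3** *The space $X$ is weakly anchored if and only if both of the following hold:*

(E1) *if $a,b\in\mathbb B_{X^{**}}$ and $(a+b)/2\in\mathbb S_X$, then $a,b\in X$;*

(E2) *every nonempty closed convex subset of $\mathbb S_X$ has an extreme point.*

*It is norm anchored if and only if it is weakly anchored and its norm is Kadec.*

*Proof* Assume (E1) and (E2). Suppose that $u\in\mathbb S_X$ belongs to $D:=\overline{\mathrm{co}}^{\,w^*}L$, where $L\subset\mathbb B_{X^{**}}\setminus X$ is weak\* compact. Take $u^*\in\partial\|\cdot\|(u)$. By (E2), the set $\{y\in D\cap X:\langle u^*,y\rangle=1\}$ has an extreme point $e$. By (E1), every segment of $D$ with midpoint $e$ lies in this set. Thus $e$ is extreme in $D$, and Milman's theorem gives $e\in L$, a contradiction. By Proposition 2, $X$ is weakly anchored.

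Conversely, let $X$ be weakly anchored. If (E1) failed, both $a$ and $b$ would lie outside $X$, and $L=\{a,b\}$ would contradict Proposition 2(b).

For (E2), let $F\subset\mathbb S_X$ be nonempty, closed and convex. It suffices to show that $F$ has the Radon–Nikodým property, since nonempty closed bounded convex sets with that property have extreme points [4, Chap. 3]. We use the classical passage to the bidual; compare [6].

Let $(\Omega,\Sigma,P)$ be a probability space, and let $m$ be a vector measure with $m(A)\in P(A)F$ for all $A\in\Sigma$. Identify $L^\infty(P)$ with $C(\widehat\Omega)$, where $\widehat\Omega$ is the Stone space of the measure algebra, and let $\widehat P$ be the corresponding Radon probability. The density of $\langle x^*,m\rangle$ depends linearly on $x^*$ and has norm at most $\|x^*\|$ in $C(\widehat\Omega)$. It therefore has the form $\langle x^*,\xi(\cdot)\rangle$ for a weak\* continuous map $\xi:\widehat\Omega\to\mathbb B_{X^{**}}$.

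The image of $\widehat P$ under $\xi$ is weak\* Radon and has barycenter $m(\Omega)\in\mathbb S_X$. By Proposition 2(c), almost all values of $\xi$ lie in a separable subset of $X$. By Pettis' measurability theorem, $\xi$ is Bochner integrable. Since $P$ and $\widehat P$ have the same measure algebra, $m$ has a Bochner density. This proves (E2).

Now let $X$ be norm anchored, and let $u\in\mathbb S_X$. Cover a slice through $u$ by finitely many closed balls of radius $\varepsilon$, and remove from the slice those balls that do not contain $u$. What remains is a relative weak neighborhood of $u$ contained in $u+2\varepsilon\mathbb B_X$. Hence the norm is Kadec.

Finally, let $X$ be weakly anchored with a Kadec norm. Suppose that $(A_n)$ is norm locally finite in $\mathbb B_X$, that $\mu_n\in\mathcal P_0(A_n)$, and that $b(\mu_n)\to u\in\mathbb S_X$. A weak cluster measure $\mu$ is carried by the weak closure of each tail. By (2) with $h=(1-u^*)^+$, where $u^*\in\partial\|\cdot\|(u)$, it is also carried by $\mathbb S_X$. The tails are norm closed and the norm is Kadec, so $\mu$ is carried by every tail. This is impossible. □

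*Example 1* (a) Every reflexive space is weakly anchored, by Proposition 2(b). It is norm anchored exactly when its norm is Kadec. For instance, $\mathbb R\oplus_1\ell^2$ is norm anchored and not strictly convex, and the convex subsets of its sphere have dimension at most one.

(b) Give $\ell^1$ either its usual norm or the strictly convex norm

$$\|y\|:=\|y\|_1+\Big(\sum_{n\ge1}4^{-n}y_n^2\Big)^{1/2}.$$

In both cases, the coordinate projections satisfy $\|y\|\ge\|P_Ny\|+\|y-P_Ny\|_1$. Given a unit vector $u$, choose $N$ and a norm-one functional $\ell$ with $\langle\ell,P_Nu\rangle>1-\varepsilon$. On the slice of the ball where $\langle\ell,P_Ny\rangle>1-\varepsilon$, one has $\|y-P_Ny\|_1<\varepsilon$. Thus $u$ is quasi-denting, and both spaces are norm anchored.

The second space, although strictly convex, fails the NSLUC property. Take $u=\frac23e_1$ and $u^*=(\frac32,1,1,\dots)\in\partial\|\cdot\|(u)$. For $n\ge2$, we have $\|e_n-\langle u^*,e_n\rangle u\|\ge1$, while $\|e_n\|-\langle u^*,e_n\rangle=2^{-n}$. □

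The next proposition passes from the ball to the Klee kernel.

**Proposition 4** *Let $c>0$, $p\ge1$, $\rho\ge0$ and $u\in\mathbb S_X$. If $\rho=0$, or if $u$ is $\theta$-anchored in $\mathbb B_X$, then $(\rho u,c\rho^p)$ is $\theta$-anchored in $\operatorname{epi}(c\|\cdot\|^p)$.*

*Proof* Otherwise, there are a $\theta$-locally finite sequence $(A_n)$ in the epigraph and measures $\pi_n\in\mathcal P_0(A_n)$ with $b(\pi_n)\to(\rho u,c\rho^p)$. For $(y,t)$ in the epigraph, put $s:=(t/c)^{1/p}\ge\|y\|$. By Jensen's inequality,

$$\Big\|\int y\,d\pi_n\Big\|\le m_n:=\int s\,d\pi_n\le\Big(\frac1c\int t\,d\pi_n\Big)^{1/p},\tag{4}$$

so $m_n\to\rho$. Local finiteness at the origin gives $\delta>0$ such that $s\ge\delta$ on $A_n$ for all large $n$. We discard the other indices. In particular $\rho>0$, so $u$ is $\theta$-anchored.

Let $\nu_n\in\mathcal P_0(\mathbb B_X)$ be the image of $(s/m_n)\pi_n$ under $(y,t)\mapsto y/s$. Then $b(\nu_n)\to u$, so $(\nu_n)$ has a $\theta$-cluster measure by Proposition 1 or 2. Put

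$$N_n:=\{y/s:(y,t)\in A_n,\ s\le2m_n\}.$$

Markov's inequality gives $\nu_n(N_n)\ge\delta/(2m_n)$. By Lemma 1(a), some net $y_i/s_i\in N_{n_i}$ with $n_i\to\infty$ is $\theta$-convergent. The numbers $s_i$ are bounded, so they converge along a subnet. Along that subnet, $(y_i,cs_i^p)\in A_{n_i}$ is $\theta$-convergent, a contradiction. □

## 4 Attainment sets for a convex kernel

Let $\varphi:X\to\mathbb R\cup\{+\infty\}$ be proper, lsc and convex. For $f\ge\varphi$, define the *contact set*

$$T(f):=\{y\in\operatorname{dom}\varphi:f(y)=\varphi(y)\}.$$

Since $\varphi\le\overline{\mathrm{co}}\,f\le f$, we have $T(f)\subset T(\overline{\mathrm{co}}\,f)$.

Attainment sets are contact sets. Indeed, let $k$ be a continuous convex kernel, and suppose that $\gamma:=\sup_y(k(x-y)-f(y))$ is finite. Put $\varphi:=k(x-\cdot)-\gamma$. Then $\inf(f-\varphi)=\inf(\overline{\mathrm{co}}\,f-\varphi)=0$, and the attainment sets of $f$ and $\overline{\mathrm{co}}\,f$ at $x$ are $T(f)$ and $T(\overline{\mathrm{co}}\,f)$.

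**Theorem 1** *Let $\varphi$ be a proper lsc convex function on the Banach space $X$, and let $d\in\operatorname{dom}\varphi$. If $\theta$ is the weak topology, assume that $\varphi$ is coercive. The following are equivalent:*

(a) *$(d,\varphi(d))$ is $\theta$-anchored in $\operatorname{epi}\varphi$;*

(b) *for every $\theta$-lsc $f\ge\varphi$ with $d\in T(\overline{\mathrm{co}}\,f)$, there are $r\in X$ and a Radon probability $\mu$ with finite first moment, carried by $T(f)$, such that*

$$d=b(\mu)+r,\qquad\varphi(d)=\int\varphi\,d\mu+\varphi^\infty(r),\qquad(\overline{\mathrm{co}}\,f)^\infty(r)=\varphi^\infty(r);\tag{5}$$

(c) *$T(f)\neq\emptyset$ for every $\theta$-lsc $f\ge\varphi$ with $d\in T(\overline{\mathrm{co}}\,f)$.*

*Proof* Put $z:=(d,\varphi(d))$.

(a)⇒(b). Write $g:=\overline{\mathrm{co}}\,f$. Since $z\in\overline{\mathrm{co}}\operatorname{epi}f$, there are $\pi_n\in\mathcal P_0(\operatorname{epi}f)$ with $b(\pi_n)\to z$. By Proposition 1 or 2, applied to $\operatorname{epi}\varphi$, this sequence has a $\theta$-cluster measure $\pi$. Its first moments are bounded, by Proposition 1 or by coercivity.

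By Lemma 1(b), $\pi$ is carried by $\operatorname{epi}f$, and $(r,s):=z-b(\pi)$ satisfies $g^\infty(r)\le s$. Let $\mu$ be the projection of $\pi$ on $X$. Jensen's inequality gives

$$\begin{aligned}\varphi(d)=\int t\,d\pi(y,t)+s&\ge\int f\,d\mu+g^\infty(r)\ge\int\varphi\,d\mu+\varphi^\infty(r)\\&\ge\varphi(b(\mu))+\varphi^\infty(r)\ge\varphi(d).\end{aligned}$$

No term equals $-\infty$, because $\varphi$ has a continuous affine minorant. Hence all terms are finite and equality holds throughout. It follows that $f=\varphi<+\infty$ $\mu$-almost everywhere and that (5) holds.

(b)⇒(c) is immediate.

(c)⇒(a). Suppose that $(A_n)$ is a $\theta$-locally finite sequence of finite subsets of $\operatorname{epi}\varphi$ whose convex hulls approach $z$. Define

$$f(y):=\inf\{t+1/n:n\ge1,\ (y,t)\in A_n\},\qquad\inf\emptyset:=+\infty.$$

Fix $y_0\in X$ and $s\in\mathbb R$. Since $\varphi$ is $\theta$-lsc, it is bounded below by some $m<s$ on a $\theta$-neighborhood of $y_0$. By compactness of $\{y_0\}\times[m,s]$, there is a smaller $\theta$-neighborhood $V$ such that $V\times(-\infty,s]$ meets $A_n$ for only finitely many $n$.

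This has two consequences. First, $V\cap\{f<s\}$ is finite. Every sublevel set of $f$ is therefore $\theta$-closed, so $f$ is $\theta$-lsc. Second, the infimum defining $f(y)$ is attained whenever it is finite. Thus $f>\varphi$ on $\operatorname{dom}f$, and $T(f)=\emptyset$.

On the other hand, $A_n+(0,1/n)\subset\operatorname{epi}f$, so $z\in\overline{\mathrm{co}}\operatorname{epi}f$. Hence $d\in T(\overline{\mathrm{co}}\,f)$, contrary to (c). □

**Corollary 1** *Under the assumptions of Theorem 1, the implication $d\in T(\overline{\mathrm{co}}\,f)\Rightarrow d\in T(f)$ holds for all $\theta$-lsc $f\ge\varphi$ if and only if $z=(d,\varphi(d))$ is a $\theta$-anchored extreme point of $\operatorname{epi}\varphi$.*

*Proof* Suppose that $z$ is anchored and extreme, and keep the notation of the preceding proof. The point $z$ is the midpoint of $b(\pi)$ and $b(\pi)+2(r,s)$, both in $\operatorname{epi}\varphi$. Hence $b(\pi)=z$. If $\pi$ were not a Dirac measure, conditioning on a suitable half-space and on its complement would express $z$ as a proper convex combination of two distinct points of $\operatorname{epi}\varphi$. Thus $\pi=\delta_z$ and $z\in\operatorname{epi}f$.

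Conversely, the implication makes $z$ anchored, by Theorem 1. If $z$ is the midpoint of distinct points $(y_i,t_i)\in\operatorname{epi}\varphi$, $i=1,2$, then $y_1\ne y_2$. The function equal to $t_i$ at $y_i$ and to $+\infty$ elsewhere then violates the implication. □

## 5 Attainment sets of the Klee envelope

Fix $\lambda>0$ and $p\ge1$. We first observe that unbounded domains require a recession term.

*Example 2* On $\mathbb R$, let $f(0)=0$ and $f(y)=|y|+1$ for $y\ne0$. Then $f$ is lsc and $\overline{\mathrm{co}}\,f=|\cdot|$. Hence $Q_{1,1}f(0)=\{0\}$, whereas $Q_{1,1}(\overline{\mathrm{co}}\,f)(0)=\mathbb R$. □

Call a pair $(f,x)$ *$\theta$-admissible* if $f$ is proper and $\theta$-lsc and $\kappa_{\lambda,p}f(x)<+\infty$. For such a pair, put

$$\varphi:=\frac1{p\lambda}\|\cdot-x\|^p-\kappa_{\lambda,p}f(x),$$

and for $x^*\in X^*$ define

$$G(x^*):=\{y:x^*\in\partial\varphi(y)\},\qquad R(x^*):=\{r:(\overline{\mathrm{co}}\,f)^\infty(r)\le\langle x^*,r\rangle\}.$$

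For $x^*\ne0$, let $F(x^*):=\{u\in\mathbb S_X:\langle x^*,u\rangle=\|x^*\|\}$, a convex subset of the sphere. By the usual formula for the subdifferential of a power of the norm, a nonempty set $G(x^*)$ is either $\{x\}$ or

$$x+(\lambda\|x^*\|)^{1/(p-1)}F(x^*)\quad(p>1),\qquad x+[0,+\infty)F(x^*)\quad(p=1).\tag{6}$$

The recession term will vanish under the condition

$$p>1,\quad\text{or}\quad f\ge\alpha\|\cdot\|-\beta\ \text{ for some }\alpha>1/\lambda,\ \beta\in\mathbb R.\tag{H}$$

Every admissible pair with bounded domain satisfies (H), because $f\ge-\kappa_{\lambda,p}f(x)$.

**Theorem 2** *For a Banach space $X$, the following are equivalent:*

(a) *$X$ is $\theta$-anchored;*

(b) *every $\theta$-admissible pair satisfies*

$$Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)=\bigcup_{x^*\in X^*}\Big[\overline{\mathrm{co}}\big(Q_{\lambda,p}f(x)\cap G(x^*)\big)+R(x^*)\Big];\tag{7}$$

(c) *$Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)\subset\overline{\mathrm{co}}\,Q_{\lambda,p}f(x)$ for every $\theta$-admissible pair satisfying* (H);

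(d) *for every $\theta$-admissible pair, $Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)\ne\emptyset$ implies $Q_{\lambda,p}f(x)\ne\emptyset$;*

(e) *for every nonempty bounded $\theta$-closed set $S$ and every $x$, $Q_{\overline{\mathrm{co}}S}(x)\ne\emptyset$ implies $Q_S(x)\ne\emptyset$.*

*When these conditions hold and the $\theta$-admissible pair $(f,x)$ satisfies* (H)*, each $d\in Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)$ is the barycenter of a Radon probability that is carried by $Q_{\lambda,p}f(x)\cap G(x^*)$ for every $x^*\in\partial\varphi(d)$.*

*Proof* Write $g:=\overline{\mathrm{co}}\,f$. The two attainment sets are $T(f)$ and $T(g)$.

(a)⇒(b). Suppose that $G(x^*)\ne\emptyset$. Let $a$ be the affine minorant of $\varphi$ with slope $x^*$ that agrees with $\varphi$ exactly on $G(x^*)$. Since $a\le\varphi\le g$, the closed convex set $\{g\le a\}$ is contained in $T(g)$. It contains $T(f)\cap G(x^*)$ and is stable under addition of $R(x^*)$. This proves the inclusion $\supset$ in (7).

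Now let $d\in T(g)$. By Proposition 4 and a translation, $(d,\varphi(d))$ is $\theta$-anchored in $\operatorname{epi}\varphi$. Since $\varphi$ is coercive, Theorem 1 provides $\mu$ and $r$ satisfying (5). Take any $x^*\in\partial\varphi(d)$, and put $a:=\varphi(d)+\langle x^*,\cdot-d\rangle$. By (5),

$$\int(\varphi-a)\,d\mu+\big(\varphi^\infty(r)-\langle x^*,r\rangle\big)=0.$$

Both terms are nonnegative, so both vanish. Thus $\mu$ is carried by $T(f)\cap G(x^*)$, and $g^\infty(r)=\varphi^\infty(r)=\langle x^*,r\rangle$. Hence $d=b(\mu)+r$ belongs to the right-hand side of (7).

(b)⇒(c). It suffices to check that (H) gives $R(x^*)=\{0\}$ whenever $G(x^*)\ne\emptyset$. If $p>1$, then $g^\infty(r)\ge\varphi^\infty(r)=+\infty$ for $r\ne0$. If $p=1$, then $g^\infty\ge\alpha\|\cdot\|$, while $\|x^*\|\le1/\lambda<\alpha$. Together with the preceding paragraph, this also proves the final assertion of the theorem.

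(b)⇒(d) is immediate. Each of (c) and (d) implies (e), by taking indicator functions.

(e)⇒(a). Suppose that $u\in\mathbb S_X$ is not $\theta$-anchored, and let $A_n\subset\mathbb B_X$ witness this. The sequence $(\frac n{n+1}A_n)$ is also $\theta$-locally finite. Its union $S$ is therefore a $\theta$-closed subset of the open unit ball, and $u\in\overline{\mathrm{co}}\,S$. Thus $\Delta_S(0)=1$ and $u\in Q_{\overline{\mathrm{co}}S}(0)$, but $Q_S(0)=\emptyset$. □

*Remark 1* The proof is pointwise. To represent a given point $d\ne x$, only the direction $(d-x)/\|d-x\|$ needs to be anchored. Conversely, the last paragraph gives a counterexample in every direction that is not anchored. □

We can now determine when the conclusions of [11, Theorem 2] hold throughout a Banach space.

**Theorem 3** *Let $X$ be a Banach space.*

(a) *Inclusion (1) holds for all $\theta$-admissible pairs with bounded domain if and only if $X$ is $\theta$-anchored and $\mathbb S_X$ contains no infinite-dimensional convex set. In that case, (1) holds for all $\theta$-admissible pairs satisfying* (H).

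(b) *One has $Q_{\overline{\mathrm{co}}S}=Q_S$ for all nonempty bounded $\theta$-closed sets $S$ if and only if $X$ is $\theta$-anchored and strictly convex. In that case, let $(f,x)$ be $\theta$-admissible and let $d\in Q_{\lambda,p}(\overline{\mathrm{co}}\,f)(x)$. If $p>1$, then $d\in Q_{\lambda,p}f(x)$. If $p=1$ and* (H) *holds, then*

$$d\in\mathrm{co}\Big(Q_{\lambda,1}f(x)\cap\big(x+[0,+\infty)(d-x)\big)\Big).$$

*Proof* In both parts, anchoring is necessary by Theorem 2(e).

(a) Under the stated geometric conditions, each $G(x^*)$ is finite-dimensional by (6). The barycenter in Theorem 2 then belongs to the convex hull of $Q_{\lambda,p}f(x)\cap G(x^*)$, which gives (1).

Suppose instead that a convex subset of $\mathbb S_X$ contains affinely independent points $a_0,a_1,\dots$. Replacing $a_n$ by $a_0+(a_n-a_0)/n$ for $n\ge1$, we may assume that $S:=\{a_n:n\ge0\}$ is norm compact. Then $Q_S(0)=S$ and $Q_{\overline{\mathrm{co}}S}(0)=\overline{\mathrm{co}}\,S$. Each simplex $\mathrm{co}\{a_0,\dots,a_n\}$ is closed and nowhere dense in $\overline{\mathrm{co}}\,S$, as one sees by moving towards $a_{n+1}$. By Baire's theorem, $\mathrm{co}\,S\ne\overline{\mathrm{co}}\,S$, so (1) fails.

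(b) If the sphere contains a nondegenerate segment, its two endpoints form a set $S$ with $Q_S(0)\ne Q_{\overline{\mathrm{co}}S}(0)$.

Conversely, let $X$ be $\theta$-anchored and strictly convex. Choose $x^*\in\partial\varphi(d)$, with $x^*=0$ if $d=x$. By (6), $G(x^*)=\{d\}$ when $p>1$, and $G(x^*)=x+[0,+\infty)(d-x)$ when $p=1$. Theorem 2 gives both assertions about functions. The assertion about sets follows by taking $p=2$. □

*Remark 2* In [11, Theorem 2], the space may be incomplete, and only $\operatorname{dom}f-x$ is assumed to have the NSLUC property. The method above gives (1) in that setting too, with (H) in place of boundedness.

Translate so that $x=0$, and write $d\in T(\overline{\mathrm{co}}\,f)$ as $d=\|d\|u$ with $u\in\mathbb S_X$. Take $u^*\in\partial\|\cdot\|(u)$ and $\pi_n\in\mathcal P_0(\operatorname{epi}f)$ with $b(\pi_n)\to(d,\varphi(d))$. As in (4), $\int\|y\|\,d\pi_n\to\|d\|$, so

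$$\int\big(\|y\|-\langle u^*,y\rangle\big)\,d\pi_n\to0.$$

By NSLUC, this nonnegative integrand is bounded away from zero on each set

$$\{y\in\operatorname{dom}f:\|y\|\le M,\ \|y-\langle u^*,y\rangle u\|\ge\varepsilon\}.$$

The first moments are bounded, so the distance from $y$ to $\mathbb Ru$ tends to zero in probability. By (M2) and (M1), applied in the completion, $(\pi_n)$ has a norm cluster measure carried by $\mathbb Ru\times\mathbb R$.

Now apply the proof of (a)⇒(b) in Theorem 1 to this measure and to the function whose epigraph is the closure of $\operatorname{epi}f$ in the completion. That function agrees with $f$ on $X$. Condition (H) gives $r=0$, and hence $d\in\mathrm{co}(Q_{\lambda,p}f(0)\cap\mathbb Ru)$. □

We finish with the corresponding isomorphic statements.

**Corollary 2** *Let $X$ be a Banach space.*

(a) *Some equivalent norm satisfies the conditions of Theorem 2 for the norm topology if and only if $X$ has an equivalent locally uniformly rotund norm.*

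(b) *Every equivalent norm satisfies those conditions for the weak topology if and only if $X$ is reflexive.*

*Proof* (a) For a locally uniformly rotund norm, each unit vector lies in slices of arbitrarily small diameter. Conversely, Troyanski [17] proved that a Banach space whose unit vectors are all quasi-denting has an equivalent locally uniformly rotund norm; see also [8]. Proposition 1 completes the proof.

(b) Reflexive spaces are covered by Example 1. A nonreflexive space is isomorphic to $\mathbb R\oplus_\infty Z$ with $Z$ nonreflexive. For $a\in\mathbb B_{Z^{**}}\setminus Z$, the unit vector $(1,0)$ is the midpoint of $(1,a)$ and $(1,-a)$, so (E1) fails. □

## References

1. Benoist, J., Hiriart-Urruty, J.-B.: What is the subdifferential of the closed convex hull of a function? SIAM J. Math. Anal. **27**, 1661–1679 (1996)
2. Bogachev, V.I.: Measure Theory, vol. II. Springer, Berlin (2007)
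3. Bourgain, J.: A geometric characterization of the Radon–Nikodym property in Banach spaces. Compositio Math. **36**, 3–6 (1978)
4. Bourgin, R.D.: Geometric Aspects of Convex Sets with the Radon–Nikodým Property. Lecture Notes in Mathematics, vol. 993. Springer, Berlin (1983)
5. Cabot, A., Jourani, A., Thibault, L., Zagrodny, D.: The attainment set of the $\varphi$-envelope and genericity properties. Math. Scand. **124**, 203–246 (2019)
6. Edgar, G.A.: Measurability in a Banach space, II. Indiana Univ. Math. J. **28**, 559–579 (1979)
7. Fremlin, D.H.: Measure Theory, vol. 4. Torres Fremlin, Colchester (2003)
8. García, F., Oncina, L., Orihuela, J., Troyanski, S.: Kuratowski's index of non-compactness and renorming in Banach spaces. J. Convex Anal. **11**, 477–494 (2004)
9. Giles, J.R., Moors, W.B.: A continuity property related to Kuratowski's index of non-compactness, its relevance to the drop property, and its implications for differentiability theory. J. Math. Anal. Appl. **178**, 247–268 (1993)
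10. Huff, R.E., Morris, P.D.: Geometric characterizations of the Radon–Nikodym property in Banach spaces. Stud. Math. **56**, 157–164 (1976)
11. Jourani, A., Thibault, L., Zagrodny, D.: The NSLUC property and Klee envelope. Math. Ann. **365**, 923–967 (2016)
12. Kraus, M.: Two remarks on remotality. J. Approx. Theory **163**, 307–310 (2011)
13. Lin, B.-L., Lin, P.-K., Troyanski, S.L.: Characterizations of denting points. Proc. Am. Math. Soc. **102**, 526–528 (1988)
14. Martín, M., Rao, T.S.S.R.K.: On remotality for convex sets in Banach spaces. J. Approx. Theory **162**, 392–396 (2010)
15. Moltó, A., Orihuela, J., Troyanski, S., Valdivia, M.: Kadec and Krein–Milman properties. C. R. Acad. Sci. Paris Sér. I **331**, 459–464 (2000)
16. Rzeżuchowski, T.: Strong convergence of selections implied by weak. Bull. Aust. Math. Soc. **39**, 201–214 (1989)
17. Troyanski, S.: On some generalizations of denting points. Israel J. Math. **88**, 175–188 (1994)
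18. Visintin, A.: Strong convergence results related to strict convexity. Commun. Partial Differ. Equ. **9**, 439–466 (1984)
19. Whitley, R.: An elementary proof of the Eberlein–Šmulian theorem. Math. Ann. **172**, 116–118 (1967)
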